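# Distortion Laws for Non-Convex Compressive Sensing Beyond Replica Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica symmetric analysis of zero-norm regularized least squares breaks down at small tuning factors and at large compression rates. We determine the distortion of the global minimizer in both limits, rigorously and in closed form. For rotationally invariant sampling matrices, the mean square error (MSE) grows as an explicit multiple of $\log(1/\lambda)$ when the tuning factor $\lambda$ vanishes. At low noise, the MSE jumps from vanishing to diverging when $\lambda$ crosses an explicit power of the noise variance. When the compression rate grows at fixed $\lambda$, the normalized MSE tends to $5/2$ for the zero-norm and to $2-p$ for the $\ell_p$ penalty with $0<p<1$, whatever the source distribution and the noise level. The zero-norm results follow from a proof that the best support attains the random energy bound, including its constant.

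## I. Introduction

A source vector $x\in\mathbb R^n$ is observed through $k<n$ noisy samples
$$y=Ax+z,\qquad z\sim\mathcal N(0,\lambda_0I),\tag{1}$$
and is reconstructed as
$$\hat x\in\arg\min_{v\in\mathbb R^n}\Big[\frac1{2\lambda}\|y-Av\|^2+\sum_{j=1}^n u(v_j)\Big].\tag{2}$$
We consider the zero-norm penalty $u(v)=\mathbf 1\{v\ne0\}$ and the penalties $u(v)=|v|^p$ with $0<p<1$. Performance is measured by the MSE $D_n=\|\hat x-x\|^2/n$ at compression rate $r=\lim n/k$.

Bereyhi, Müller and Schulz-Baldes [1], [2] derived replica predictions for this distortion. For the zero-norm, they found that the replica symmetric (RS) equations have no valid solution when $\lambda$ is small and $r$ is large. They proposed one step of replica symmetry breaking (RSB) as a remedy. The resulting equations are heuristic and must be solved numerically. This paper establishes what the scheme does deep inside the region where RS fails.

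### Replica Method and Related Work

RS predictions for non-convex penalties appear in [3], [4], and their instability for the zero-norm was observed in [3]. Further replica computations treat exhaustive sparse approximation [5] and one-step RSB in noiseless recovery [6].

On the rigorous side, [7] gives RS formulas under weak convexity and a stability condition, which exclude our penalties. The analysis in [8] allows discontinuous proximal maps, but describes message passing iterates and stationary points. Recent formulas for orthogonally invariant Ising models [9] and non-convex vector spin glasses [10] concern other Hamiltonians and are not used here.

Counting lower bounds for the residual of sparse approximation are given in [11], [12]. A conditional second moment analysis of binary regression with sublinear sparsity is given in [13]. The distortion of least squares on a randomly chosen support is computed in [14], and that of minimum $\ell_1$-norm interpolation in [15]. We are not aware of an earlier statement, heuristic or rigorous, of the laws proved below.

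### Contributions and Organization

Section IV proves three results about every global minimizer of (2).

1. As $\lambda\downarrow0$, the zero-norm MSE diverges logarithmically. We find the constant and the decoupled scalar channel.
2. For $\lambda=\lambda_0^\kappa$ and $\lambda_0\downarrow0$, the scheme loses the source abruptly at an explicit exponent $\kappa_c$. We find the MSE on both sides.
3. As $r\uparrow\infty$, the normalized MSE tends to $5/2$ for the zero-norm and to $2-p$ for the $\ell_p$ penalty.

Section II fixes the model, and Section III develops the main tool. Section V specializes the results to the ensembles of [1].

The guiding picture is Derrida's random energy model [16]. Adding constraints one at a time, and controlling overlaps through the current free energy deficit, are ideas of Talagrand [17]. For $p>0$ we use a greedy encoder of the kind studied in [18] and the block decomposition of [19].

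### Notation

Logarithms are natural, $H$ is the binary entropy function, and $\phi_T$ is the $\mathcal N(0,T)$ density. The vectors supported on $S$ form the space $\mathbb R^S$, and $A^+$ is the pseudo-inverse of $A$. "W.h.p." means with probability tending to one as $n\to\infty$.

The limit $n\to\infty$ is always taken first, and an *outer* limit in $\lambda$, $\lambda_0$ or $r$ second. The symbols $o(n)$ and $o(\sqrt n)$ refer to the first limit, while $o(1)$ vanishes after both. We write $X_n\simeq f$ if, for every $\varepsilon>0$, we have $|X_n/f-1|\le\varepsilon$ w.h.p. once the outer parameter is close enough to its limit. Constants $c,C>0$ do not depend on the outer parameter, except in Lemmas 3 and 4, where that parameter is fixed.

## II. Problem Formulation

We assume the following.

(a) The entries of $x$ are i.i.d., with $\rho=\mathbb Ex_1^2<\infty$ and $s=\Pr(x_1\neq0)$.

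(b) $k/n\to\alpha=1/r\in(0,1)$.

(c) $A$ has rank $k$, and $AO$ has the law of $A$ for every orthogonal $O$. W.h.p. the nonzero eigenvalues of $J=A^{\mathsf T}A$ lie in a fixed compact subset of $(0,\infty)$. Moreover, $k^{-1}\operatorname{tr}J^+\to\omega$ in probability.

(d) $x$, $A$ and $z$ are independent.

The results are expressed through the effective power
$$P=\rho+\lambda_0\omega.\tag{3}$$

It is convenient to absorb the noise into the source. Let $E$ be the row space of $A$, and let $\Pi$ project onto $E$. Write $z=\sqrt{\lambda_0}z'$ with $z'$ standard Gaussian. With independent $\chi^2\sim\chi_k^2$ and $g'\sim\mathcal N(0,I_n)$, put
$$g=\chi\frac{A^+z'}{\|A^+z'\|}+(I-\Pi)g',\qquad \tilde x=x+\sqrt{\lambda_0\omega}\,g .$$
Given $E$, the direction of $A^+z'$ is uniform in $E$. Hence $g$ is standard Gaussian and independent of $(x,E)$, and $\tilde x$ has i.i.d. entries with second moment $P$. Since $\|A^+z'\|^2=k\omega+o(n)$, w.h.p.
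$$\|y-A\tilde x\|=o(\sqrt n).\tag{4}$$
Given $(x,g,E)$ and the spectrum, the law of $J$ is invariant under rotations of $E\cap g^\perp$.

The subspace $E$ is uniformly distributed. We represent it either as the row space of a standard Gaussian $k\times n$ matrix, or as the orthogonal complement of the columns of a standard Gaussian $n\times(n-k)$ matrix $K$. Given $E$, these matrices are drawn independently of everything else.

## III. Statistical Mechanical Approach

Each support defines a least squares problem, whose residual we regard as an energy level. We show that the lowest level is where it would be if the levels were independent.

### A. Counting the Levels

**Lemma 1.** *Let $G$ be a standard Gaussian $M\times d$ matrix with $d\ge2$ and $\ell=M-d\ge4$. Let $\beta\|b\|^2$ be the squared distance of a fixed $b\ne0$ from the column space.*

*(a) $\Pr(\beta\le t)\le e^{MH(\ell/M)/2}\,t^{\ell/2}$.*

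*(b) $\|G^+b\|^2=(1-\beta)\|b\|^2/X$ with $X\sim\chi^2_{\ell+1}$. The variable $X$ and the singular values of $G$ are jointly independent of the column space.*

*(c) $\Pr\big(\sigma_{\min}(G)\le t\ell/(e\sqrt M)\big)\le t^\ell$ for $t\le1$.*

*Proof.* The variable $\beta$ has the $\mathrm{Beta}(\ell/2,d/2)$ law. Dropping the factor $(1-\beta)^{d/2-1}$ from its density gives the bound $\binom{M/2}{\ell/2}t^{\ell/2}$, and hence (a).

For (b), write $G=OW^{1/2}$, where the frame $O$ is independent of the Wishart matrix $W$. With $h=O^{\mathsf T}b$ we have $\|G^+b\|^2=h^{\mathsf T}W^{-1}h$, and $X=\|h\|^2/h^{\mathsf T}W^{-1}h$ is $\chi^2_{\ell+1}$. By rotation invariance, the joint law of $X$ and the spectrum of $W$ does not depend on $O$.

Part (c) is contained in [20, Prop. 10.4]. ∎

Now let $G$ be a standard Gaussian matrix with $N$ rows, and let $b\in\mathbb R^N$. A *family* $\mathcal F$ consists of problems $S=(I_S,V_S)$, where $I_S$ is a set of $M$ rows and $V_S$ is a $d$-dimensional subspace of the domain of $G$. Let $G_S$ be the corresponding restriction of $G$. Let $\beta_S$ and $X_S$ be the variables of Lemma 1 for $(G_S,b_{I_S})$.

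We let $N\to\infty$, with $d$, $\ell=M-d$ and $\log|\mathcal F|$ all of order $N$. Define
$$T_c=\exp\Big(-\frac{2\log|\mathcal F|+MH(\ell/M)}{\ell}\Big).\tag{5}$$
Lemma 1(a) then reads
$$\sum_{S\in\mathcal F}\Pr(\beta_S\le tT_c)\le t^{\ell/2}.\tag{6}$$

**Lemma 2.** *Fix $\varepsilon,\eta\in(0,1)$. Outside an event of exponentially small probability, every $S$ has $\beta_S\ge(1-\eta)T_c$, and every $S$ with $\beta_S\le(1+\varepsilon^2/10)T_c$ satisfies*
$$|X_S/\ell-1|\le\varepsilon,\qquad \sigma_{\min}(G_S)\ge \ell/(e^2\sqrt M).\tag{7}$$

*Proof.* Condition (7) is independent of $\beta_S$ and fails with probability at most $3e^{-\varepsilon^2\ell/10}$. Both claims follow from (6). ∎

The distortion depends on $X_S$. To apply Lemma 2 to the optimal support, we must therefore locate $\min_S\beta_S$ within a factor $1+o(1)$.

### B. Attaining the Lowest Level

For a scalar $b$, put $\psi_b(t)=\phi_T(b-t)/\phi_{1+T}(b)$. This function has mean one under the standard Gaussian law.

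**Lemma 3.** *Let $\nu$ be a probability measure on pairs $(w,\iota)$, with $w$ a unit vector and $\iota\in\{0,1\}$. For a standard Gaussian vector $g$, let $Y=\int\psi_b(g^{\mathsf T}w)^\iota\,d\nu$. Then $\mathbb E(\log Y)^2\le C$. Moreover, for each $\delta>0$ there is $\delta'>0$ such that, for $0<q\le1/2$,*
$$\nu^{\otimes2}(w^{\mathsf T}w'>q)\le\delta'\quad\Longrightarrow\quad-\mathbb E\log Y\le q^2+b^2q+\delta .$$
*The constants $C,\delta'$ do not depend on $\nu$ or on the dimension. They are uniform for $(b,T)$ in compact subsets of $\mathbb R\times(0,\infty)$.*

*Proof.* We have $\log Y\le C$, and Jensen's inequality gives $\log Y\ge-C-C\int(g^{\mathsf T}w)^2d\nu$. This proves the moment bound.

Let $Q$ project onto the eigenspaces of $\int ww^{\mathsf T}d\nu$ with eigenvalues above $\varepsilon$. Its rank is at most $1/\varepsilon$. Put $\bar Y=\mathbb E[Y\mid Qg]$. The derivative of $Y$ along any unit vector in $\ker Q$ is at most $C\sqrt\varepsilon$, so the Gaussian Poincaré inequality gives $\mathbb E(Y-\bar Y)^2\le C\varepsilon$. Both $\log Y$ and $\log\bar Y$ are bounded in $L^2$. We can thus fix $\varepsilon$ so that $\mathbb E|\log Y-\log\bar Y|\le\delta/2$.

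Set $t=\|Qw\|^2/(1+T)$. Integrating out $(I-Q)g$ and applying Jensen's inequality to $\nu$ gives
$$-\mathbb E\log\bar Y\le\int\frac\iota2\Big[\log(1-t)+\frac t{1-t}\Big(1+\frac{b^2}{1+T}\Big)\Big]d\nu\le\int\frac{t^2+b^2t}{2(1-t)}\,d\nu .$$
The integrand is bounded. It therefore suffices to show that $\nu(\|Qw\|^2>q+\varepsilon')\le\varepsilon'$ for any given $\varepsilon'>0$, once $\delta'$ is small.

Suppose not. Partition this event into cells on which $Qw$ varies by at most $\varepsilon'/4$. The number of cells depends only on $\varepsilon$ and $\varepsilon'$, so one cell has mass at least $c(\varepsilon,\varepsilon')$. Its barycenter has squared norm at least $q+\varepsilon'/2$. That squared norm is the mean overlap of two independent points of the cell. Hence $\nu^{\otimes2}(w^{\mathsf T}w'>q)\ge c^2\varepsilon'/2$, a contradiction. ∎

Return to a family $\mathcal F$. Let $\mu$ be the law of $(S,w)$, where $S$ is uniform in $\mathcal F$ and $w$ is uniform in a set $\Omega_S$ containing at least half of the unit sphere of $V_S$. Fix a neighbor relation $\sim$ on $\mathcal F$. With $R=w^{\mathsf T}w'$, define
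$$\Xi(q)=\iint\mathbf 1\{S\not\sim S',\,R>q\}\,\max(1-R^2,T)^{-|I_S\cap I_{S'}|/2}\,e^{R\|b\|^2}\,d\mu^{\otimes2}.\tag{8}$$

**Lemma 4.** *Fix $\eta\in(0,1]$, and put $\vartheta=1+\eta$, $T=\vartheta T_c$ and $\Gamma=\eta^2\ell/100$. Let the entries of $b$ be bounded, with $\|b_{I_S}\|^2=\ell+o(N)$ uniformly in $S$. Suppose that, for large $N$:*

*(i) $MT\le\Gamma$, and each $S$ has at most $e^\Gamma$ neighbors;*

*(ii) for some fixed $q_1,\dots,q_B\in(0,1/2]$, the numbers $\Gamma_h=\sum_{i\le h}(Nq_i^2/B+\|b\|^2q_i)$ satisfy $\Gamma_B\le\Gamma$ and $\Xi(q_h)\le e^{-3\Gamma_h}$ for all $h\le B$.*

*Then w.h.p. $\min_S\beta_S\le\vartheta^2T_c$.*

*Proof.* Let $g_i$ be the rows of $G$, and define the partition functions
$$Z_j=\int\prod_{i\in I_S,\ i\le j}\psi_{b_i}(g_i^{\mathsf T}w)\,d\mu(S,w).$$
The contribution $Z_j^S$ of each $S$ is a martingale in $j$.

*Step 1: individual levels.* Let $f(w)=\prod_{i\in I_S}\phi_T(b_i-g_i^{\mathsf T}w)$. Integration along rays bounds the integral of $f$ over the unit sphere of $V_S$ by
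$$\int_{V_S}\|\nabla f\|\le\frac{\|G_S\|_F}{\sqrt T}\cdot\frac{\exp(-\beta_S\|b_{I_S}\|^2/2T)}{(2\pi T)^{\ell/2}\det(G_S^{\mathsf T}G_S)^{1/2}} .$$
The determinant is a product of independent chi-square variables with $\ell+1,\dots,M$ degrees of freedom. The sphere has area $(2\pi e/d)^{d/2}e^{o(N)}$. Stirling's formula and (5) therefore give
$$Z_N^S\le\Theta_S\exp\Big\{\frac\ell2\Big(1-\log\vartheta-\frac{\beta_S}T\Big)+\frac{MT}2\Big\},\tag{9}$$
where $\Theta_S$ depends only on the singular values of $G_S$ and $\mathbb E\Theta_S^2\le e^{o(N)}$. In particular, $\Theta_S$ is independent of $\beta_S$. Integrating (9) with the help of (6) yields
$$\begin{aligned}
\sum_S\mathbb E(Z_N^S)^\vartheta&\le e^{\frac\ell2(\vartheta-1-\vartheta\log\vartheta)+MT+o(N)}\le e^{-15\Gamma},\\
\sum_S\mathbb E\big[Z_N^S;\,\beta_S>\vartheta T\big]&\le e^{\frac\ell2(1-\vartheta+\log\vartheta)+MT/2+o(N)}\le e^{-10\Gamma}.
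\end{aligned}\tag{10}$$
By the martingale property, the first bound holds for every $j$. Thus $\max_SZ_j^S\le e^{-5\Gamma}$ with probability at least $1-e^{-5\Gamma}$. On this event, neighboring pairs contribute at most $e^{-4\Gamma}Z_j$ to $Z_j^2$.

*Step 2: other pairs.* For $t=R/(1+T)\ge0$,
$$\mathbb E\,\psi_{b_i}(g_i^{\mathsf T}w)\psi_{b_i}(g_i^{\mathsf T}w')=(1-t^2)^{-1/2}\exp\frac{b_i^2t}{(1+T)(1+t)}\ge1 ,$$
and $1-t^2\ge\max(1-R^2,T)$. Hence, for every $j$, non-neighboring pairs with $R>q$ contribute at most $\Xi(q)$ to $\mathbb EZ_j^2$.

*Step 3: induction over rows.* The Efron–Stein inequality and the moment bound in Lemma 3 give $\operatorname{Var}\log Z_j\le CN$. Split the rows into $B$ consecutive blocks of equal size, and put $q_{(i)}=q_h$ for $i$ in block $h$. We claim that, for small fixed $\delta$ and large $N$,
$$-\mathbb E\log Z_j\le\sum_{i\le j}\big(q_{(i)}^2+b_i^2q_{(i)}+2\delta\big).$$

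Assume this for $j$, and let $j+1$ lie in block $h$. Chebyshev's inequality gives $Z_j\ge e^{-1.2\Gamma_h}$ with probability $1-O(1/N)$. By Steps 1 and 2, the Gibbs measure of $Z_j$ gives exponentially small mass to $\{R>q_h\}$, again with probability $1-O(1/N)$. These estimates are uniform in $j$. Lemma 3, applied to $Y=Z_{j+1}/Z_j$, proves the claim for $j+1$.

Consequently $Z_N\ge e^{-2\Gamma}$ w.h.p. By (10), the problems with $\beta_S>\vartheta T$ cannot account for this much weight. ∎

Our first application is to the choice of rows in a regression.

**Lemma 5.** *Let $G$ be standard Gaussian of size $N\times d$, with $d/N\to\pi_0\in(0,1)$. Let $b^\circ$ be independent of $G$, with i.i.d. entries of second moment one. For each $\eta>0$ there is $\Delta_0>0$, depending only on $\pi_0$ and $\eta$, with the following property. W.h.p., for all $\ell$ with $\ell/N$ in a given compact subset of $(0,\Delta_0)$, some set $I$ of $d+\ell$ rows satisfies*
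$$\|b_I^\circ\|^2\ge d/2,\qquad\min_t\|b^\circ_I-G_It\|^2\le(1+\eta)\,d\,T_c ,$$
*where $T_c$ is given by (5) with $|\mathcal F|=\binom N{d+\ell}$.*

*Proof.* The optimal residual is monotone in $\ell$, and $T_c$ is asymptotically continuous in $\ell/N$. It therefore suffices to treat $\ell/N\to\Delta$. Truncating the entries of $b^\circ$ at a high level changes all distances by an arbitrarily small multiple of $\sqrt N$, so we may assume they are bounded.

Take $b=\sqrt{\ell/M}\,b^\circ$ and $V_S=\mathbb R^d$, with $\Omega_S$ the whole sphere. Let $\mathcal F$ consist of the row sets with $\|b_I\|^2=\ell+o(N)$, which are almost all row sets. Call $I,I'$ neighbors if $|I\setminus I'|<\Delta^{3/2}N$. We have $\|b\|^2\le C\Delta N$ and $\log(1/T)\ge c/\Delta$. Condition (i) of Lemma 4 thus holds for small $\Delta$.

The overlap $R$ has density $e^{o(N)}(1-R^2)^{(d-3)/2}$. Put $i=|I\cap I'|$ and $c_0=\pi_0(1-\pi_0)/2$. For $\Delta^{3/4}\le q\le\Delta^{1/2}$, split (8) into three parts.

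- If $i\le d-c_0N$, the contribution is at most $\sup_{R>q}e^{-c_0NR^2/3+C\Delta NR}\le e^{-c_0Nq^2/4}$.
- The range $d-c_0N<i\le d-3$ has probability at most $e^{-cN}$, because $i$ is hypergeometric with mean $(\pi_0+\Delta)^2N+o(N)$. It contributes at most $e^{-cN+C\Delta N}$.
- If $i>d-3$, put $j=M-i$, so that $\Delta^{3/2}N\le j<\ell+3$. Each such $j$ has probability at most $e^{2NH(\Delta)+o(N)}/|\mathcal F|$. The integral over $R$ is at most $T^{-(\ell-j+3)/2}e^{C\Delta N}$. By (5), the contribution is at most $e^{CNH(\Delta)}T^{j/2}\le e^{-c\sqrt\Delta N}$.

Thus $\Xi(q)\le e^{-c_0Nq^2/5}$. Choose $B\ge30/c_0$ and $q_h=2^h\Delta^{3/4}$. For small $\Delta$ we have $\Gamma_h\le2Nq_h^2/B$ and $\Gamma_B=O(\Delta^{3/2}N)$. Condition (ii) follows, and Lemma 4, with a smaller $\eta$, gives the result. ∎

## IV. Main Results

### A. Small Tuning Factors

**Proposition 1 (Logarithmic law).** *Consider the zero-norm scheme at a fixed rate $r>1$. Suppose that $\lambda_0>0$ or $s>\alpha$. As $\lambda\downarrow0$,*
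$$D_n\simeq\frac{\alpha(1-\alpha)}{2H(\alpha)}\,(\rho+\lambda_0\omega)\log\frac1\lambda,\qquad \frac{k-\|\hat x\|_0}n\simeq\frac{2H(\alpha)}{\log(1/\lambda)}.\tag{11}$$
*Moreover, for every bounded Lipschitz distortion function $\mathsf d$, w.h.p.*
$$\frac1n\sum_j\mathsf d\big(x_j;\hat x_j/\sqrt{D_n}\big)=\mathbb E\,\mathsf d\big(x_1;\sqrt r\,\iota Z\big)+o(1),$$
*where $x_1$, $\iota\sim\mathrm{Bernoulli}(\alpha)$ and $Z\sim\mathcal N(0,1)$ are independent.*

We first relate supports to the problems of Section III. For $|S|=k-\ell$, put $I=S^c$ and $\tau_S=\|\tilde x_I\|^2/n$. Then
$$\min_{v\in\mathbb R^S}\|\Pi(\tilde x-v)\|^2=\min_t\|\tilde x_I-K_It\|^2=n\tau_S\beta_S .\tag{12}$$
Given $(x,g)$, this is a problem as in Lemma 1 with $d=n-k$. Let $t_S=K_I^+\tilde x_I$ be its solution. Let $E_S=E\cap\mathbb R^I$, a space of dimension $\ell$. Duality gives
$$\min_{v\in\mathbb R^S}\|A(\tilde x-v)\|^2=\max_{\xi\in E_S}\frac{(\xi^{\mathsf T}\tilde x)^2}{\xi^{\mathsf T}J^+\xi},\qquad n\tau_S\beta_S=\max_{\xi\in E_S}\frac{(\xi^{\mathsf T}\tilde x)^2}{\|\xi\|^2}.\tag{13}$$
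Let $\hat S$ be the support of $\hat x$, and put $\hat\ell=k-|\hat S|$. Some $k$ columns fit $y$ exactly, so the optimal cost is at most $k$ and $\hat\ell\ge0$.

**Lemma 6.** *Consider an outer limit at fixed $r$ in which $\hat\ell/n\simeq\Delta\to0$, and let $P_*\ge\lambda_0\omega$ be positive. For $\ell/n\in[\Delta/2,2\Delta]$, let $\mathcal F_\ell$ be a family of at least $e^{cn}$ supports of size $k-\ell$, determined by $(x,g)$. Suppose that w.h.p.:*

*(i) $\hat S\in\mathcal F_{\hat\ell}$;*

*(ii) $\tau_S\ge cP_*$ on $\mathcal F_\ell$, and, for each $\eta>0$, $\tau_S\ge(1-\eta)(1-\alpha)P_*$ outside a fraction $e^{-c_\eta n}$ of $\mathcal F_\ell$;*

*(iii) each $\mathcal F_\ell$ contains a support with $\tau_S\beta_S\le(1+o(1))(1-\alpha)P_*T_c$.*

*Then $D_n\simeq\alpha(1-\alpha)P_*/\Delta$.*

*Proof.* Call $S\in\mathcal F_\ell$ *competitive* if $\tau_S\beta_S\le C_0P_*T_c$, for a large constant $C_0$. Such supports have $\beta_S\le CT_c$, so by (6) their expected number is at most $e^{C\Delta n}$. Suppose a property fails with conditional probability at most $e^{-c_\eta n}$ given $\beta_S$, or fails only on that fraction of $\mathcal F_\ell$. Then, once $\Delta$ is small, it holds w.h.p. for all competitive supports. We use three such properties:

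1. $\tau_S\ge(1-\eta)(1-\alpha)P_*$.
2. The vector $h_S=K_St_S/\|t_S\|\in\mathbb R^S$ satisfies $|\|h_S\|^2/k-1|\le\eta$.
3. $|\xi^{\mathsf T}J^+\xi-\omega|\le\eta\omega$ for all unit vectors $\xi\in E_S$.

The first is assumed. The second holds because $h_S$ is standard Gaussian and independent of $K_I$.

For the third, note that given $\beta_S$, the law of $E_S$ is invariant under rotations of $\mathbb R^I$ fixing $\tilde x_I$. Split $g_I$ into its components along and orthogonal to $\tilde x_I$. By concentration on the sphere, the projection of $g$ onto $E_S$ has norm at most $(\sqrt{\beta_S}+C\sqrt\Delta+\eta')\|g\|$, except with probability $e^{-c\eta'^2n}$. W.h.p. $\|g\|\le C\|\Pi g\|$, so unit vectors of $E_S$ lie within $C\eta'$ of $E\cap g^\perp$. The conditional law of $J^+$ is rotation invariant on the latter space. Concentration on the sphere and a net of $9^\ell$ points then give property 3.

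Now $\hat x$ minimizes the residual among vectors with $|\hat S|$ nonzero entries. Comparison with the support in (iii), using (4), gives $\|\Pi(\tilde x-\hat x)\|^2\le C_0nP_*T_c$. Thus $\hat S$ is competitive. Applying (13) and property 3 to both supports sharpens this to
$$\tau_{\hat S}\beta_{\hat S}\le(1+3\eta)(1-\alpha)P_*T_c .$$
By property 1, $\beta_{\hat S}\le(1+5\eta)T_c$. Lemma 2 now gives (7) for $\hat S$, as well as $\beta_{\hat S}\ge(1-\eta)T_c$. Since $\eta$ is arbitrary,
$$\tau_{\hat S}\simeq(1-\alpha)P_*,\qquad\|t_{\hat S}\|^2\simeq(1-\alpha)P_*/\Delta .$$

Write $\tilde x-\hat x=Kt+\Pi(\tilde x-\hat x)$. Restricting to the rows $I=\hat S^c$ and using (7) gives $\|t-t_{\hat S}\|\le C\sqrt{P_*T_c}/\Delta$. We also have $T_c\le e^{-c/\Delta}$ and $\|K\|\le3\sqrt n$. Both $K_It_{\hat S}$ and $\tilde x-x$ have squared norm $O(nP_*)$. Therefore
$$\big\|\hat x-x+\|t_{\hat S}\|\,h_{\hat S}\big\|\le C\sqrt{nP_*}.\tag{14}$$
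Property 2 completes the proof. ∎

*Proof of Proposition 1.* The optimal cost is at most $k$, so $\tau_{\hat S}\beta_{\hat S}\le C\lambda$. Let $\mathcal C$ be any class of supports, determined by $(x,g)$, on which $\tau_S\ge\tau$. Let $\mathcal C_\ell$ be its members of size $k-\ell$. By Lemma 1(a) and a union bound, w.h.p.
$$\hat S\in\mathcal C\quad\Longrightarrow\quad\hat\ell\log\frac\tau{C\lambda}\le2\log|\mathcal C_{\hat\ell}|+nH(\hat\ell/n)+o(n).\tag{15}$$
Under our hypothesis, $\tau_S\ge c$ for all $|S|\le k$. Put $\Delta=2H(\alpha)/\log(1/\lambda)$. Then (15) shows first that $\hat\ell/n=o(1)$, and next that $\hat\ell/n\le(1+o(1))\Delta$.

Conversely, apply Lemma 5 to $(K,\tilde x/\sqrt P)$ with $\ell/n\to(1-\varepsilon)\Delta$. Here $T_c=\lambda^{1/(1-\varepsilon)+o(1)}$, so the resulting support has cost at most $k-(1-2\varepsilon)\Delta n$. Hence $\hat\ell/n\simeq\Delta$.

Apply Lemma 6 to the family of all supports, with $P_*=P$. Condition (iii) is Lemma 5. Condition (ii) follows from Hoeffding's inequality for sampling without replacement, applied to truncations of $\tilde x_j^2$. This proves (11).

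Finally, for a uniform $S$, the average $n^{-1}\sum_j\mathsf d(x_j;-\sqrt r(h_S)_j)$ is within $\eta$ of $\mathbb E\,\mathsf d(x_1;\sqrt r\iota Z)$, except with probability $e^{-c_\eta n}$. This event is independent of $\beta_S$, so it holds for all competitive supports. By (14), $\hat x/\sqrt{D_n}$ is within $o(1)\sqrt n$ of $-\sqrt r\,h_{\hat S}$, which gives the last claim. ∎

### B. A Transition at Low Noise

For $0<s<\alpha$, define
$$H_s=(1-s)H\Big(\frac{\alpha-s}{1-s}\Big),\qquad\kappa_c=\frac{H(\alpha)}{H(\alpha)-H_s}.$$
The number $H_s$ is the entropy of the supports of size $k$ that contain the true support. Strict concavity gives $H_s<H(\alpha)$.

**Proposition 2 (Loss of the source).** *Suppose that $0<s<\alpha$ and $\Pr(0<|x_1|\le t)\le Ct$ for all $t>0$. Consider the zero-norm scheme with $\lambda=\lambda_0^\kappa$. As $\lambda_0\downarrow0$,*
$$D_n\simeq\begin{cases}\dfrac{\alpha(1-\alpha)}{2H_s}\,\omega\lambda_0\log\dfrac{\lambda_0}\lambda,&1<\kappa<\kappa_c,\\[3mm]\dfrac{\alpha(1-\alpha)}{2H(\alpha)}\,\rho\log\dfrac1\lambda,&\kappa>\kappa_c.\end{cases}\tag{16}$$
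*The MSE thus tends to zero in the first range and to infinity in the second.*

*Proof.* Put $L=\log(1/\lambda_0)$ and
$$\Delta_1=\frac{2H_s}{(\kappa-1)L},\qquad\Delta_2=\frac{2H(\alpha)}{\kappa L}.$$
Then $\Delta_1>\Delta_2$ exactly when $\kappa<\kappa_c$.

Apply Lemma 5 twice: to all rows of $K$, and to the rows where $x_j=0$. On the latter rows, $\tilde x$ is Gaussian with variance $\lambda_0\omega$. As in the preceding proof, this gives $\hat\ell/n\ge(1-o(1))\max(\Delta_1,\Delta_2)$. All supports of size at most $k$ have $\tau_S\ge c\lambda_0$, so (15) gives $\hat\ell/n=O(1/L)$.

Let $j_Sn$ be the number of nonzero source entries that $S$ misses. Since $\Pr(x_1\ne0,|\tilde x_1|\le t)\le C(t+\sqrt{\lambda_0})$, w.h.p. $\tau_S\ge cj_S^3$ whenever $j_S\ge L^{-3}$. For a small fixed $\delta$, apply (15) to three classes.

| Class | Entropy per entry, up to $o(1)$ | Lower bound on $\tau_S$ | Upper bound on $\hat\ell/n$ |
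|---|---|---|---|
| $j_S\le L^{-3}$ | $H_s$ | $c\lambda_0$ | $(1+o(1))\Delta_1$ |
| $L^{-3}<j_S\le\delta$ | at most $H_s+CH(\delta)$ | $cL^{-9}$ | $(1-c)\Delta_2$ |
| $j_S>\delta$ | $H(\alpha)$ | $c\delta^3$ | $(1+o(1))\Delta_2$ |

If $\kappa<\kappa_c$, then $\hat S$ lies in the first class and $\hat\ell/n\simeq\Delta_1$. Use this class in Lemma 6, with $P_*=\lambda_0\omega$. Its log-cardinality exceeds that of the supports with $j_S=0$ by $O(nL^{-3}\log L)$. The two values of $T_c$ therefore agree within $1+o(1)$, and Lemma 5 gives (iii). Condition (ii) follows from Hoeffding's inequality on the zero set of $x$, for each pattern of missed entries.

If $\kappa>\kappa_c$, then $\hat S$ lies in the third class and $\hat\ell/n\simeq\Delta_2$. For small $\delta$, this class contains almost all supports. It also contains the support from Lemma 5, which has $\tau_S\ge(1-\alpha)\rho/3$. Lemma 6 applies with $P_*=P=\rho+o(1)$. ∎

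### C. Large Compression Rates

**Proposition 3 (Universal limits).** *Fix the source distribution and $\lambda_0$, with $\rho+\lambda_0>0$. Let $r\uparrow\infty$ along ensembles whose nonzero eigenvalues are $r(1+o(1))$.*

*(a) For the zero-norm, suppose that $\log(rP/\lambda)/\log r\to a\in(0,\infty)$. Then*
$$\frac{\|\hat x\|_0}k\simeq\frac a{a+2},\qquad D_n\simeq\rho+\Big(1+\frac a2\Big)P .$$

*(b) For $u(v)=|v|^p$ with $0<p<1$ and fixed $\lambda$, we have $D_n\simeq\rho+(1-p)P$.*

*In particular, for $\rho>0$ and any fixed $\lambda$, the normalized MSE $D_n/\rho$ tends to $5/2$ in case (a) and to $2-p$ in case (b).*

Represent $E$ as the row space of a standard Gaussian matrix $G$, and put
$$\bar x=\tilde x/\|\tilde x\|,\qquad\hat v=\hat x/\|\tilde x\|,\qquad\varrho(v)=\|G(\bar x-v)\|^2/k .$$
The squared singular values of $G$ are $n(1+o(1))$. Hence, uniformly in $v$,
$$\big\|A(\tilde x-\|\tilde x\|v)\big\|^2=(1+o(1))\,nP\varrho(v).\tag{17}$$
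By uniform integrability, $\|\bar x_S\|=o(1)$ and $\|x_S\|^2=o(1)nP$ uniformly over $|S|\le k$. It therefore suffices to find the limit of $\|\hat v\|^2$, provided that $\hat v$ is $k$-sparse up to a vector of norm $o(1)$. This proviso is automatic in (a) and follows from (20) in (b).

*Proof of (a).* Consider supports of size $m=\theta k$, with $\theta$ in a compact subset of $(0,1)$. For $M=N=k$ and $d\in\{m-1,m\}$, formula (5) gives $T_c=r^{-2\theta/(1-\theta)+o(1)}$.

*Step 1: existence.* Let $V_S$ be a hyperplane of $\mathbb R^S$ orthogonal to $\bar x$. The vector $G\bar x$ is independent of the restriction of $G$ to $\bar x^\perp$. Truncate and scale it, as in Lemma 5, to obtain $b$.

Put $j_0=(\log r)^{-2}$. Let $\Omega_S$ consist of the unit vectors $w\in V_S$ such that
$$j^3/4\le\|w_U\|^2\le2\sqrt j\qquad\text{for all }U\subset S\text{ with }|U|=jm\ge j_0m .$$
Almost all unit vectors qualify, since the empirical law of $\sqrt m\,w$ converges to the standard Gaussian law, together with its second moment. Call $S,S'$ neighbors if $|S\setminus S'|<j_0m$. There are $e^{o(1)k}$ neighbors, so condition (i) of Lemma 4 holds.

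Non-neighbors have $1-R^2\ge j_0^3/4$. For fixed $q$, the event $R>q$ forces $|S\cap S'|\ge q^4m/4$, which has probability at most $2^mr^{-q^4m/4}$. Thus, for large $r$,
$$\Xi(q)\le e^{Ck}(\log r)^{3k}\,r^{-q^4m/4}\le e^{-k}.$$
Lemma 4 applies with $B=1$ and small $q$, and gives
$$\min_{\|v\|_0\le m}\varrho(v)\le(1+o(1))T_c .\tag{18}$$
By monotonicity, this holds simultaneously for all $m$ considered.

*Step 2: size of the support.* Apply Lemma 1(c), with $t=\sqrt{T_c}/2$, to the spaces $\mathbb R^S+\mathbb R\bar x$. A union bound gives, w.h.p.,
$$\varrho(v)\ge cT_c\|\bar x-v\|^2\ge cT_c/2\qquad\text{whenever }\|v\|_0\le m.\tag{19}$$
By (4) and (17), the objective in (2) divided by $k$ is $\|v\|_0/k+r^{a+o(1)}\varrho(v)$. If $2\theta/(1-\theta)>a$, then (18) makes the second term negligible. If $2\theta/(1-\theta)<a$, then (19) makes it diverge. Hence $\|\hat v\|_0/k\simeq a/(a+2)$.

*Step 3: distortion.* Take $m=\|\hat v\|_0$. By optimality and (18), $\varrho(\hat v)\le(1+o(1))T_c$. Then (19) gives $\|\hat v\|\le C$, so $\epsilon_0=\bar x^{\mathsf T}\hat v=o(1)$.

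The vector $w=(\hat v-\epsilon_0\bar x)/(1-\epsilon_0)$ lies in the projection of $\mathbb R^{\hat S}$ onto $\bar x^\perp$, and $\|G\bar x-Gw\|^2\le(1+o(1))kT_c$. Apply Lemma 2 to the family of these projected spaces, with $b=G\bar x$. By (7), the least squares solution for $\hat S$ has squared norm $(1+o(1))k/(k-m)$, and $w$ is within $C\sqrt{T_c}$ of it. Therefore $\|\hat v\|^2\simeq1+a/2$. ∎

*Proof of (b).* Put $L=\log r$ and $\mathcal K(v)=(L/k)^{1-p/2}\|v\|_p^p$. Define
$$c_*=\frac{2(1-p)}{2-p},\qquad A_*=(2c_*^2)^{p/2},\qquad V_*=\frac{A_*}{p\,c_*(2-c_*)} .$$
Fix a small $\delta$, and let $m=\lfloor\delta k/L\rfloor$, so that $\log\binom nm=(1+o(1))\delta k$. Gaussian singular value bounds and a union bound give the following for each fixed $\nu>0$.

**(G1)** If $|S|\le\nu k/L$ and $v\in\mathbb R^S+\mathbb R\bar x$, then $\big|\|Gv\|/\sqrt k-\|v\|\big|\le2\sqrt\nu\,\|v\|$.

*Step 1: a greedy solution.* For a fixed unit vector $\zeta\in\mathbb R^k$, the expected number of entries of $G^{\mathsf T}\zeta$ above $(1-\delta/2)\sqrt{2L}$ is at least $kr^{\delta/2}$. Fewer than $m$ occur with probability at most $\exp(-kr^{\delta/2}/8)$. A net of fixed mesh and (G1) then show that, w.h.p., every unit $\zeta$ admits an $m$-sparse unit vector $w$ with $\zeta^{\mathsf T}Gw\ge(1-\delta)\sqrt{2\delta k}$.

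Start from the residual $G\bar x$. When the residual is $\sigma\sqrt k\,\zeta$, add $c_*\sqrt{2\delta}\,\sigma w$ to the solution. This increases $\mathcal K$ by at most $\delta A_*\sigma^p$. It multiplies $\sigma^2$ by at most $1-2\delta c_*(2-c_*)+O(\delta^{3/2})$. Summing the geometric series gives an exact solution of $Gv=G\bar x$ with $\mathcal K(v)\le V_*+O(\sqrt\delta)$.

Since $\delta$ is arbitrary, comparison in (2) yields
$$\mathcal K(\hat v)\le V_*+o(1),\qquad\varrho(\hat v)\le C\lambda(rPL)^{p/2-1}=o(1).$$

*Step 2: a priori bounds.* Sort the entries of $\hat v$ by decreasing magnitude, and cut them into blocks $v_1,v_2,\dots$ of size $m$. The numbers $\varphi_i=\|v_i\|^2/\delta$ are nonincreasing. Each entry of a block dominates the root mean square of the next block, so
$$\delta\sum_{i\ge2}\varphi_i^{p/2}\le V_*+o(1),\qquad\varphi_{i+1}\le\big(C/(i\delta)\big)^{2/p}.$$
Let $v^{>\nu}$ be what remains after removing the $\nu k/L$ largest entries. The same argument with blocks of that size, together with (G1), gives
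$$\|v^{>\nu}\|\le C\nu^{1/2-1/p},\qquad\|Gv^{>\nu}\|/\sqrt k\le C(1+\sqrt\nu)\,\nu^{1/2-1/p}.\tag{20}$$
Using (G1) and (20) at $\nu=1/16$ shows that $\|\hat v\|\le C$.

Put $\zeta_i=G(\bar x-v_1-\dots-v_i)$ and $\sigma_i=\|\zeta_i\|/\sqrt k$. Choose a small $\varepsilon$ first, and $\delta$ much smaller. Let $i_0=\lfloor\varepsilon/\delta\rfloor$, and let $i_1$ be the first index with $\sigma_i\le\varepsilon$. By (G1) and (20), we have $1/16\le i_1\delta\le C_\varepsilon$ and $\sigma_i\le C$ for $i\le i_1$. Moreover,
$$\sigma_{i_0}^2=1+\sum_{i\le i_0}\|v_i\|^2+O(\sqrt\varepsilon).\tag{21}$$

*Step 3: an entropy constraint.* Define
$$\gamma_i=\frac{\zeta_{i-1}^{\mathsf T}Gv_i}{\sqrt{2\delta k}\,\|v_i\|\,\|\zeta_{i-1}\|},\qquad t_i=\frac{\|v_i\|}{c_*\sqrt{2\delta}\,\sigma_{i-1}},$$
with $\gamma_i=0$ if $v_i=0$. We claim that w.h.p.
$$\sum_{i\le j}\gamma_i^2\le j+1\qquad\text{for all }j\le i_1.\tag{22}$$
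Let $G'$ be obtained by resampling the action of $G$ on $\bar x$. It is independent of $G\bar x$, and $\|(G-G')v_i\|=o(1)\sqrt k\|v_i\|$. We may therefore replace each $Gv_i$ by $G'v_i$.

For fixed nonzero blocks with disjoint supports, the variables $\sqrt{2\delta k}\,\gamma_i$ are then i.i.d. standard Gaussian. The sum in (22) exceeds $j+1/2$ with probability $e^{-k\delta(j+1/2)+o(k)}$. The supports of $j$ blocks, together with nets of fixed mesh for their directions and norms, give only $e^{k(j\delta+o(1))}$ choices. By (G1), the $\gamma_i$ are uniformly continuous in these data while $\sigma_{i-1}\ge\varepsilon$. This proves (22).

*Step 4: rigidity.* Sums without limits now run over $i_0<i\le i_1$. In this range $\|v_i\|=O_\varepsilon(\sqrt\delta)$, so (G1) gives
$$\sigma_{i-1}^2-\sigma_i^2=2\delta c_*\sigma_{i-1}^2(2\gamma_it_i-c_*t_i^2)+O_\varepsilon(\delta^{3/2}).\tag{23}$$
Taylor expansion, with (22) controlling the second order terms, yields
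$$V_*(\sigma_{i_0}^p-\sigma_{i_1}^p)=\delta A_*\sum\sigma_{i-1}^p\big[(2-p)\gamma_it_i-(1-p)t_i^2\big]+O_\varepsilon(\sqrt\delta).$$
Put $\mathcal K_1=\delta\sum_{2\le i\le i_1}\varphi_i^{p/2}$. Since the $\varphi_i$ are nonincreasing, summation by parts and (22) give $\delta\sum\varphi_i^{p/2}\gamma_i^2\le\mathcal K_1+O_\varepsilon(\delta)$. Also $\delta\sum\varphi_i^{p/2}\le\mathcal K_1$, and $\varphi_i^{p/2}=A_*\sigma_{i-1}^pt_i^p$. Combining the two inequalities with weights $1-p/2$ and $p/2$, we obtain
$$\mathcal K_1\ge V_*(\sigma_{i_0}^p-\varepsilon^p)+\delta A_*\sum\sigma_{i-1}^p\Psi(t_i,\gamma_i)-O_\varepsilon(\sqrt\delta),\tag{24}$$
where
$$\Psi(t,\gamma)=\Big(1-\frac p2\Big)t^p(\gamma-t^{1-p})^2+\Big[\frac p2t^p+(1-p)t^2-\Big(1-\frac p2\Big)t^{2-p}\Big].$$
By the weighted arithmetic–geometric mean inequality, the bracket is nonnegative and vanishes only at $t=0$ and $t=1$.

Compare (24) with the cost bound in Step 2, and use (21). It follows that
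$$\sum_{i\le i_0}\|v_i\|^2,\qquad\delta\sum_{i>i_1}\varphi_i^{p/2},\qquad\delta\sum\sigma_{i-1}^p\Psi(t_i,\gamma_i)$$
are all $O(\sqrt\varepsilon+\varepsilon^p)$. The same holds for $\sum_{i>i_1}\|v_i\|^2$, because $\varphi_i\le C$ there.

Finally, (23) gives
$$\|v_i\|^2-(1-p)(\sigma_{i-1}^2-\sigma_i^2)=4(1-p)c_*\delta\,\sigma_{i-1}^2t_i(t_i-\gamma_i)+O_\varepsilon(\delta^{3/2}).$$
For every $\eta>0$ we have $|t(t-\gamma)|\le\eta t^p+C_\eta\Psi(t,\gamma)$. To see this, split $t-\gamma$ at $t^{1-p}$. The part $|t^2-t^{2-p}|$ is small relative to $t^p$ near $0$ and $1$, and is bounded by a multiple of the bracket elsewhere. The other part is handled by Young's inequality.

Summing over $i$ gives $\big|\|\hat v\|^2-(1-p)\big|\le C\eta+C_\eta(\sqrt\varepsilon+\varepsilon^p)$. Since $\eta$ and then $\varepsilon$ are arbitrary, $\|\hat v\|^2\simeq1-p$. ∎

## V. Least-Square Reconstruction Schemes

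### A. I.i.d. and Projector Matrices

A Gaussian matrix with entries of variance $1/k$ has $\omega=1/(r-1)$. A random projector with $AA^{\mathsf T}=rI$ has $\omega=1/r$. Both satisfy the hypotheses of all three propositions. Among ensembles with $\operatorname{tr}J=n$, Jensen's inequality shows that the projector minimizes the constants in (11) and (16).

The example of [1] is a sparse Gaussian source with $s=\rho=0.1$ and $\lambda_0=0.01$. At $r=4$, the normalized MSE grows as $0.172\log(1/\lambda)$ for i.i.d. matrices and as $0.171\log(1/\lambda)$ for projectors. For this source and rate, $\kappa_c\approx3.59$. As $r$ grows at fixed $\lambda$, the zero-norm scheme selects $k/3$ entries to first order, and its normalized MSE approaches $3.98$ dB.

For a zero source, Proposition 3(b) gives $\|\hat x\|^2/k\simeq(1-p)\lambda_0$. Each of these non-convex penalties thus retains a fixed fraction of the noise power, whereas the fraction vanishes for minimum $\ell_1$-norm interpolation [15].

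### B. Relation to the Replica Ansätze

The failure of RS observed numerically in [1] can be confirmed directly.

**Proposition 4.** *Let $A$ be i.i.d. Gaussian, let $\rho,\lambda_0>0$, and let $r\ge r_0>1$. There is $c>0$, depending only on the source, $\lambda_0$ and $r_0$, such that the zero-norm RS equations of [1] have no solution when $\lambda<cr$.*

*Proof.* Put $\xi=\lambda+r\chi$, $f^2=\lambda_0+rq$ and $t=\sqrt{2\xi}/f$. Let $h=x_1+fZ$ and $W=h\mathbf 1\{|h|>tf\}-x_1$. The RS equations are $\chi=\xi\,\mathbb E[WZ]/f$ and $q=\mathbb EW^2$.

Since $|W-fZ|\le tf$ and $q<f^2/r$, we have $t>1-r^{-1/2}$. Eliminating $\chi$ gives
$$\lambda=\frac{t^2}2\Big(\lambda_0+r\,\mathbb E\big[x_1h\,\mathbf 1\{|h|\le tf\}\big]\Big).$$
Using $\sinh v\ge v$ for $v\ge0$ and $f^2\ge\lambda_0$, the expectation is at least $2\,\mathbb E[x_1^2e^{-x_1^2/2\lambda_0}]\int_0^tv^2\phi_1(v)\,dv$. This is bounded away from zero. ∎

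For this ensemble at fixed noise, the zero-norm limits in Propositions 1 and 3 therefore lie in the region where RS makes no prediction. There, Lemmas 2 and 4 show that the lowest residual is asymptotically that of a random energy model, the simplest form of one-step RSB.

The results concern convergence in probability and iterated limits. They do not give the distortion at fixed $(\lambda,r)$, and they do not assert that the one-step ansatz is exact at such a point.
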